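\documentclass[oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Bq}{\overline{\mathtt{B}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\title[Best Constants for Quadrature Type Operators]{Best Constants and a Resonance for Half Hyperbolic Tangent Neural Network Operators of Quadrature Type with Real Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine how far the quadrature type operators of Arif and Yurdakadim, activated by the $q$-deformed and $\beta$-parametrized half hyperbolic tangent function, can be improved when their $r$ weights are arbitrary real numbers. On bounded functions with $\Vert f^{(m)}\Vert_\infty\le1$, the least uniform error is $(F_m+\varepsilon_{m,r})n^{-m}$, where $F_m$ is an explicitly scaled Favard constant and $\varepsilon_{m,r}>0$. Fix $m,q,\beta$ and let $r\to\infty$. If $2|\ln q|\ne\beta$, then $\ln(1/\varepsilon_{m,r})$ has exact order $r^2$, and for $q=1$ it is asymptotic to $\beta r^2/8$. If $2|\ln q|=\beta$, then $\varepsilon_{1,r}$ has exact order $1/r$, and for $m\ge2$ the excess $\varepsilon_{m,r}$ is asymptotic to an explicit multiple of $1/\ln^2r$. For $m\ge2$ and every $q$, compositions of a fixed number $k\ge2$ of these operators with the same $n$ and $r$ have an excess of order at least $1/\ln^2 r$.
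\end{abstract}
\maketitle

\section{Introduction and Motivation}
Neural network operators approximate a function by shifts and dilations of one activation function, with coefficients that are given explicitly instead of being trained \cite{CE}. Anastassiou studied operators of convolution type with a symmetrized and deformed activation \cite{An}. Arif and Yurdakadim treated the generalized logistic function \cite{AY1} and the $q$-deformed and $\beta$-parametrized half hyperbolic tangent function \cite{AY2}. They give upper bounds for the errors of a basic operator $\mathtt B_n$, its Kantorovich version, a quadrature version with $r$ nonnegative weights, and their iterates. Their bounds for the quadrature version involve neither $r$ nor the weights. We ask how much can be gained by the best choice of the weights.

Nonnegative weights cannot improve on the order $1/n$ (Remark \ref{r1}), so we allow all real weights, with no restriction on their size. Signed combinations are a standard way of raising the order of approximation \cite{BM}, \cite{CV}. Our subject is the best constant, and the number of weights needed to approach it. Put
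\[
h=\max\{1,\,2|\ln q|/\beta\},\qquad F_m=\mathcal K_m(h/\pi)^m,
\]
where $\mathcal K_m$ is the Favard constant. Write the least worst-case uniform error on bounded functions with $\Vert f^{(m)}\Vert_\infty\le1$ as $(F_m+\varepsilon_{m,r})n^{-m}$. For fixed $m,q,\beta$ and $r\to\infty$ we prove that
\begin{align*}
\ln(1/\varepsilon_{m,r})&\asymp r^2&&\text{if }2|\ln q|\ne\beta,\\
\varepsilon_{m,r}&\asymp 1/r&&\text{if }2|\ln q|=\beta\text{ and }m=1,\\
\varepsilon_{m,r}&\sim\frac{m^2\beta^2F_m^2}{8F_{m-2}\ln^2r}&&\text{if }2|\ln q|=\beta\text{ and }m\ge2 .
\end{align*}
The lower bound $\varepsilon_{m,r}\ge\exp(-\beta hr^2/8-Cr^{3/2})$ holds for all $q$. We show that its exponent $\beta h/8$ is exact for $q=1$ and $q=e^{\pm\beta}$; for the other values in the first line we do not determine the exact exponent. Thus about $\sqrt{\ln(1/\epsilon)}$ weights normally bring the constant within $\epsilon$ of $F_m$. At the two deformations $q=e^{\pm\beta/2}$, which we call \emph{resonant}, the number needed for $m\geq2$ is exponential in $\epsilon^{-1/2}$. The reason is that the Fourier transform of the kernel has two families of zeros, one from the shifts $\pm1$ and one from the deformation, and at resonance their first members coincide.

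The constants $F_m$, and the use of Euler splines and sign patterns to find them, come from the work of Favard, Akhiezer and Krein on trigonometric polynomials and entire functions \cite{Ak}, \cite{Kr}, \cite{Li}. The closest work on shifts of a kernel is that of Vinogradov \cite{Vi}, who obtains sharp constants of this type for spaces generated by all shifts along an infinite lattice. There the step of the lattice determines the constant. Here finitely many shifts lie in one bounded interval, the constant comes from the zeros of the Fourier transform, and it is never attained. We know of no earlier estimate of the excess $\varepsilon_{m,r}$.

Section 2 collects facts about the kernel and the classical results that we use. Section 3 contains the lower bounds and the matching constructions. Section 4 deals with iterated operators.

\section{Preliminaries}
Throughout, $q,\beta>0$ and $m\in\mathbb N$ are fixed. The letters $c,C$ denote positive constants which may depend on them, but not on $n$, $r$ or the weights. We write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, $\mathcal If(t)=\int_{-\infty}^tf$ and $u_\pm=\max\{\pm u,0\}$, and $\delta_t$ is the unit mass at $t$.

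The activation function and the kernel of \cite{AY2} are
\[
\nu_q(x)=\frac{1-qe^{-\beta x}}{1+qe^{-\beta x}},\quad
G_{q,\beta}(x)=\frac{\nu_q(x+1)-\nu_q(x-1)}4,\quad
\Psi=\frac{G_{q,\beta}+G_{1/q,\beta}}2 .
\]
Put
\[
a=\frac{|\ln q|}\beta,\quad A=1+a,\quad h=\max\{1,2a\},\quad\sigma=\frac\pi h,\quad L(t)=\frac1{1+e^{-\beta t}},\quad \ell=L'.
\]
Since $\nu_q(x)=2L(x-\beta^{-1}\ln q)-1$, we have
\begin{gather*}
\Psi=D*\ell,\qquad D=\tfrac14\left(\mathbf 1_{[-1-a,1-a]}+\mathbf 1_{[-1+a,1+a]}\right),\\
\hat D(\xi)=\frac{\sin\xi}\xi\cos a\xi,\qquad\hat\ell(\xi)=\frac{\pi\xi/\beta}{\sinh(\pi\xi/\beta)} .
\end{gather*}
Hence:
\begin{itemize}
\item $\hat D$ vanishes at the odd multiples of $\sigma$ and has no zero in $(-\sigma,\sigma)$;
\item if $a\ne\frac12$, the zeros $\pm\sigma$ are simple;
\item if $a=\frac12$, which is the resonant case, all odd multiples of $\sigma$ are double zeros.
\end{itemize}
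The function $D_m=\mathcal I^{m-1}D$ is nonnegative, vanishes to the left of $-A$, and satisfies
\begin{equation}\label{Dm}
D_m(s-A)\le Cs^{m-1}\quad(s>0),\qquad D_m(s-A)\ge cs^{m-1}\quad(0<s<2).
\end{equation}

Next we recall the Euler splines and the Favard constants \cite{Ak}, \cite{DL}:
\[
\varphi_j(t)=\frac2h\sum_{l\text{ odd}}\frac{e^{il\sigma t}}{(il\sigma)^{j+1}},\qquad
\Vert\varphi_j\Vert_\infty=F_j=\frac{\mathcal K_j}{\sigma^{j}},\qquad
\mathcal K_j=\frac4\pi\sum_{l=0}^\infty\frac{(-1)^{l(j+1)}}{(2l+1)^{j+1}} .
\]
Thus $\varphi_0=\sgn\sin\sigma t$, $\varphi_j'=\varphi_{j-1}$, $F_0=1$, $F_1=h/2$ and $F_2=h^2/8$. Let
\[
\gamma(t)=\cos(\sigma t-m\pi/2),\qquad\chi=\sgn\gamma,\qquad Z=\{t_j=t_0+jh:j\in\Z\},
\]
where $Z$ is the zero set of $\gamma$. Then $\varphi_{m-1}$ has the sign $\chi$ and $\int_0^h|\varphi_{m-1}|=2F_m$. On $Z$ we have $|\varphi_m|=F_m$ and, if $m\ge2$, $|\varphi_{m-2}|=F_{m-2}$. Consequently the quantity
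\[
\Xi(J)=\frac12\int_0^h\left(\frac mJ|\varphi_m|-|\varphi_{m-1}|\right)_+dt
\]
satisfies
\begin{equation}\label{Xi}
\Xi(J)=0\quad(m=1,\ J\ge h/2),\qquad \Xi(J)\sim\frac{m^2F_m^2}{2F_{m-2}J^2}\quad(m\ge2,\ J\to\infty).
\end{equation}
We also use the $2h$-periodic Bernoulli function
\[
\mathcal B(t)=\frac1{2h}\sum_{l\ne0}\frac{e^{il\sigma t}}{(il\sigma)^m}+\text{const},\qquad \mathcal B^{(m)}=\sum_j\delta_{2hj}-\frac1{2h}.
\]
The constant is $0$ for odd $m$, and is fixed by $\mathcal B(h/2)=0$ for even $m$. We have $\mathcal B(t)-\mathcal B(t+h)=\frac12\varphi_{m-1}(t)$. The classical sign and monotonicity properties of the Bernoulli polynomials give $\mathcal B/\gamma\ge c$ on $\R\setminus Z$.

Let $\mathcal R_r$ be the span of $1$ and $L(t-s/r)$, $1\le s\le r$. With $z=e^{\beta t}$ it consists of all quotients $P(z)/Q(z)$, where $\deg P\le r$ and
\[
Q(z)=\prod_{s=1}^r(1+ze^{-\beta s/r})=\sum_{j=0}^re_jz^j .
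\]
The functions $p_j(t)=e_jz^j/Q(z)$ form, up to a change of variable, the rational Bernstein basis of Lupa\c s \cite{Lu}. The number $p_j(t)$ is the probability of $j$ successes in $r$ independent trials with success probabilities $L(t-s/r)$. The mean $\mu_r(t)=\sum_sL(t-s/r)$ satisfies
\begin{equation}\label{pj}
(\ln p_j)'=\beta(j-\mu_r),\qquad|\mu_r-r\mu|\le1,\qquad\text{where }\mu(t)=\int_0^1L(t-s)\,ds .
\end{equation}
The function $\mu$ increases strictly from $0$ to $1$, and $\mu(\frac12)=\frac12$. Also $0<\mu_r'\le Cr$, and $\mu_r'\ge cr$ on each bounded interval.

Finally, we state four known results.
\begin{itemize}
\item[(H)] The number of successes in $r$ independent trials falls short of its mean by $\lambda r$ or more with probability at most $e^{-2\lambda^2r}$ \cite{Ho}.
\item[(J)] An odd $2\pi$-periodic function $f$ of bounded variation is within $C\Var(f)/d$, in $L^1$, of an odd trigonometric polynomial of degree at most $d$ \cite[Chapter 7]{DL}.
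\item[(B)] If a rational function $R$ has at most $N$ poles on the Riemann sphere, all outside a fixed annulus around the unit circle, then $\max|R'|\le CN\max|R|$ on that circle \cite{BE}.
\item[(P)] If $Y$ is entire of exponential type at most $\tau$ and bounded on $\R$, then for $v\ne0$ \cite[Chapter 6]{Bo}
\[
\ln|Y(\xi+iv)|\le\tau|v|+\frac{|v|}\pi\int\frac{\ln|Y(u)|}{(u-\xi)^2+v^2}\,du .
\]
\end{itemize}

\section{Main Results}
For a bounded continuous $f$ and $w\in\R^r$, let
\begin{align*}
\mathtt B_n(f)(x)&=\int f\left(\frac vn\right)\Psi(nx-v)\,dv,\\
\Bq_{n,w}(f)(x)&=\int\sum_{s=1}^rw_sf\left(\frac vn+\frac s{nr}\right)\Psi(nx-v)\,dv=\int f\left(x+\frac tn\right)\Phi_w(t)\,dt,
\end{align*}
where
\[
\Phi_w(t)=\sum_{s=1}^rw_s\Psi\left(t-\frac sr\right)=(D*g_w')(t),\qquad g_w(t)=\sum_{s=1}^rw_sL\left(t-\frac sr\right).
\]
The quadrature type operators of \cite{AY2} are those with $w_s\ge0$ and $\sum w_s=1$. Let $W^m$ be the class of bounded functions $f$ on $\R$ for which $f^{(m-1)}$ has Lipschitz constant at most $1$. For $r>m$, define $\varepsilon_{m,r}$ by
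\[
\inf_{w\in\R^r}\ \sup_{f\in W^m}\Vert\Bq_{n,w}(f)-f\Vert_\infty=\frac{F_m+\varepsilon_{m,r}}{n^m}.
\]
By dilation and translation, it suffices to consider $n=1$ and $x=0$.

\begin{proposition}\label{p1}
Let $\Phi=D*\rho$, where $\rho$ is continuous and decays exponentially. Then $\sup_{f\in W^m}|f(0)-\int f\Phi|$ is finite if and only if
\begin{equation}\label{mom}
\int\Phi=1,\qquad\int t^j\Phi(t)\,dt=0\quad(1\le j<m).
\end{equation}
In this case the Peano kernel $K=\mathcal I^m(\delta_0-\Phi)$ decays exponentially, the supremum equals
\begin{equation}\label{exc}
\Vert K\Vert_1=F_m+2\int(K\chi)_-,
\end{equation}
and for $t\notin h\Z$
\begin{equation}\label{per0}
\sum_j(-1)^jK(t+jh)=\tfrac12\varphi_{m-1}(t).
\end{equation}
If also $\hat\Phi'$ vanishes at the odd multiples of $\sigma$, then
\begin{equation}\label{per1}
\sum_j(-1)^j(t+jh)K(t+jh)=\tfrac m2\varphi_m(t).
\end{equation}
\end{proposition}
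\begin{proof}
Let $\psi\in C_c^\infty$ be equal to $1$ near $0$. For $j<m$, the $m$th derivative of $t^j\psi(t/T)$ tends to $0$ uniformly as $T\to\infty$. Hence \eqref{mom} is necessary. If \eqref{mom} holds, then $K$ decays exponentially at both ends and $f(0)-\int f\Phi=(-1)^m\int Kf^{(m)}$. The supremum is $\Vert K\Vert_1$, because we may take a periodic $f$ with $f^{(m)}=\sgn K$ on $(-T,T)$ and $f^{(m)}(t+2T)=-f^{(m)}(t)$.

The left side of \eqref{per0} has the Fourier series $h^{-1}\sum_{l\text{ odd}}\hat K(l\sigma)e^{il\sigma t}$. Since $\hat K=(1-\hat\Phi)/(i\xi)^m$, we have $\hat K(l\sigma)=(il\sigma)^{-m}$, which gives \eqref{per0}. Under the additional assumption, the transform $i\hat K'$ of $tK$ equals $m(il\sigma)^{-m-1}$ at $l\sigma$, which gives \eqref{per1}. Multiplying \eqref{per0} by $\chi$ and integrating over $(0,h)$, we get $\int K\chi=F_m$, and \eqref{exc} follows.
\end{proof}

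We call $w$ \emph{admissible} if $\Phi_w$ satisfies \eqref{mom}, and denote its Peano kernel by $K_w$. Then
\[
\varepsilon_{m,r}=2\inf_{w\text{ admissible}}\int(K_w\chi)_- .
\]

\begin{remark}\label{r1}
Nonnegative weights are not admissible for $m\ge2$, since $\int t\Phi_w=\sum w_ss/r>0$. With real weights, the moments of $\Phi_w$ of orders $0,\dots,m$ can be prescribed using only the indices $s=\lceil ir/(m+1)\rceil$, $1\le i\le m+1$. This is a Vandermonde system with uniformly separated nodes, so the weights are at most $C$ times the largest prescribed value.
\end{remark}

Our first theorem is the usual null space bound of optimal recovery \cite{MR}. It applies to the Kantorovich and quadrature operators, since their values are combinations of translates of $\mathtt B_n(f)$.

\begin{theorem}\label{t1}
For every map $\mathcal A$ of the space of bounded continuous functions into itself, linear or not,
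\[
\sup_{f\in W^m}\Vert\mathcal A(\mathtt B_n(f))-f\Vert_\infty\ge F_mn^{-m}.
\]
\end{theorem}
\begin{proof}
The two functions $\pm n^{-m}\varphi_m(nx)$ belong to $W^m$ and are at distance $2F_mn^{-m}$. The operator $\mathtt B_n$ sends both to $0$, because $\hat\Psi$ vanishes at the odd multiples of $\sigma$.
\end{proof}

With finitely many weights this bound is never reached.

\begin{theorem}\label{t2}
For all $q,\beta>0$ and $r>m\ge1$,
\[
\varepsilon_{m,r}\ge\exp\left(-\tfrac18\beta hr^2-Cr^{3/2}\right).
\]
\end{theorem}
\begin{proof}
Let $w$ be admissible. Put $W(z)=\sum w_sz^s$, $z_l=e^{l\beta/r}$, $N=\lceil r/2\rceil$ and $M=\max_{0<|l|\le N}|W(z_l)|$. These $2N$ points lie in $[e^{-\beta},e^\beta]$ and satisfy $|z_l-z_j|\ge c|l-j|/r$, so $\prod_{j\ne l}|z_l-z_j|\ge e^{-Cr}$. Lagrange interpolation of $W(z)/z$, whose degree is less than $2N$, gives
\begin{equation}\label{lag}
1\le\sum|w_s|\le e^{Cr}M .
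\end{equation}
Assume that $M=|W(z_k)|$ with $1\le k\le N$. If the maximum is attained at a negative index, the same argument applies on the negative half-line.

For $u>0$ we have $\ell(u)=\beta\sum_{l\ge1}(-1)^{l-1}le^{-l\beta u}$. Hence, for $t>A+1$,
\[
K_w(t)=\sum_{l\ge1}\pm(l\beta)^{1-m}d_lW(z_l)e^{-l\beta t},\qquad d_l=\int D(u)e^{l\beta u}du\in[1,e^{l\beta A}].
\]
Fix $T\in Z$ with $T>A+1$ and put $\lambda=e^{-\beta h}$. For $j\ge0$ we obtain
\[
b_j:=\int_{T+jh}^{T+(j+1)h}K_w\chi=\sum_{l\ge1}\alpha_l(-\lambda^l)^j,
\]
where $|\alpha_k|\ge e^{-Cr}M$ and, by \eqref{lag}, $\sum|\alpha_l|\le e^{Cr}M$. For $p\in\mathbb N$ let
\[
P(x)=\prod_{1\le l\le k+p,\ l\ne k}(x+\lambda^l)=\sum_jP_jx^j,\qquad\Lambda=\lambda^{k(k-1)/2+kp}.
\]
Then $0\le P_j\le C$ and $|P(-\lambda^k)|\ge c\Lambda$. Also $P(-\lambda^l)=0$ for the other $l\le k+p$, and $|P(-\lambda^l)|\le\Lambda\lambda^{p^2/2}$ for $l>k+p$. Choose $i\in\{0,1\}$ such that $\alpha_k(-\lambda^k)^iP(-\lambda^k)<0$. It follows that
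\[
-C\int(K_w\chi)_-\le\sum_jP_jb_{j+i}=\sum_l\alpha_l(-\lambda^l)^iP(-\lambda^l)\le-\Lambda M\left(e^{-Cr}-e^{Cr}\lambda^{p^2/2}\right).
\]
Take $p=\lceil C_1\sqrt r\rceil$ with $C_1$ so large that the last bracket is at least $\frac12e^{-Cr}$. Since $M\ge e^{-Cr}$ and $k\le\lceil r/2\rceil$, the theorem follows.
\end{proof}

We now prepare the opposite estimate. For a bounded interval $I=(b_-,b_+)$, put $I^*=(b_--A,b_++A)$.

\begin{proposition}\label{p2}
Let $a\ne\frac12$, and let $|I|>2$ or $a\in\{0,1\}$. Suppose that numbers $v_j$, given for $t_j\in Z\cap I^*$, satisfy $\sum(-1)^jv_j=0$. Then $v_j=(D*\eta)(t_j)$ for some $\eta\in C_c^\infty(I)$.
\end{proposition}
\begin{proof}
Suppose that $S(u)=\sum_{t_j\in I^*}\lambda_jD(t_j-u)$ vanishes almost everywhere on $I$. By duality, it suffices to show that $\lambda_j+\lambda_{j+1}=0$ whenever $t_j,t_{j+1}\in I^*$.

Case 1: $a\in\{0,1\}$. Here $A=h$ and $D=\frac1{2h}\mathbf 1_{[-h,h]}$. The interval $(t_j,t_{j+1})$ meets $I$, and on it $S=(\lambda_j+\lambda_{j+1})/(2h)$.

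Case 2: $0<a<\frac12$. The points $t_j\pm a$, $j\in\Z$, are distinct, and $S$ jumps there by $(\lambda_{j+1}-\lambda_{j-1})/4$. If $t_{j-1},t_{j+1}\in I^*$, then one of the points $t_j\pm a$ lies in $I$. Hence $(\lambda_j)$ has period $2$, and then $S=(\lambda_j+\lambda_{j+1})/2$ on $I$.

Case 3: $a>\frac12$, $a\ne1$. The points $t_j+a\pm1$, $j\in\Z$, are distinct, and $S$ jumps there by $\mp(\lambda_j+\lambda_{j+1})/4$. If $t_j,t_{j+1}\in I^*$, then one of these two points lies in $I$.
\end{proof}

Suppose that $0\in I^*$ and that the endpoints of $I^*$ are not in $Z$. A \emph{model on $I$} is a function $K=\mathcal I^m(\delta_0-D*g')$ with the following properties:
\begin{itemize}
\item $g\in C^\infty(\R)$, $g=0$ to the left of $I$, and $g=1$ to the right of $I$;
\item $K=0$ outside $I^*$, so that $D*g'$ satisfies \eqref{mom};
\item $K/\gamma$ has a positive lower bound on each compact subset of $I^*$, the points of $Z$ being omitted.
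\end{itemize}
Thus a model is a compactly supported Peano kernel with no excess.

\begin{proposition}\label{p3}
\begin{itemize}
\item[(i)] If $a\in\{0,1\}$, there is a model on $(\frac12-\epsilon,\frac12+\epsilon)$ for every $0<\epsilon<\frac12$.
\item[(ii)] If $a>0$ and $a\ne\frac12$, there is a model on some interval $I$ with $|I|>2$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\theta$ be smooth, equal to $0$ to the left of $I$ and to $1$ to the right, and strictly increasing on $I$. Put $K(t)=\mathcal B(t)(\theta(t+h)-\theta(t-h))$. It has the required support and sign. Let $P$ be the polynomial that agrees with $\mathcal B(u+h)$ for $|u|<h$, so that $P^{(m)}=-1/(2h)$. Then $K(t)=(P\theta)(t+h)$ for $t<0$, $K(t)=(P-P\theta)(t-h)$ for $t>0$, and $K=\mathcal B$ near $0$. With $g=-2h(P\theta)^{(m)}$ we obtain
\[
K^{(m)}=\delta_0-\frac{g(\cdot+h)-g(\cdot-h)}{2h}=\delta_0-D*g'.
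\]

(ii) We start from the error function of the best $L^1$ approximation of a truncated power by entire functions of type $\sigma$ \cite{Kr}, \cite{Li}, and check its properties directly. Let
\[
K_\infty=\gamma\kappa,\quad\kappa(t)=\frac1{\pi(m-1)!}\int_0^\infty\frac{u^m\,du}{s_m(\sigma u)(t^2+u^2)},\quad s_m(x)=\frac{e^x+(-1)^me^{-x}}2 .
\]
The function $\kappa$ is even, positive, decreasing in $|t|$ and smooth for $t\ne0$, and $\kappa^{(j)}(t)=O(|t|^{-2-j})$ at infinity. The function $K_\infty$ is bounded and integrable. For $\xi\ge\sigma$, the transform of $\gamma(t)u/(\pi(t^2+u^2))$ is $(-i)^me^{-u\xi}s_m(\sigma u)$. Integration in $u$ gives
\[
\hat K_\infty(\xi)=(i\xi)^{-m}\qquad(|\xi|\ge\sigma).
\]
Hence $K_\infty^{(m)}-\delta_0$ is smooth, and $K_\infty$ satisfies \eqref{per0}.

Next we truncate. Let $\psi$ be smooth and even, with $\psi=1$ on $[-\frac12,\frac12]$, $0<\psi\le1$ on $(-1,1)$ and $\psi=0$ elsewhere. For large $T\notin Z$, put $\psi_T=\psi(\cdot/T)$ and
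\[
K_T=\gamma\psi_T(\kappa+\lambda_T)=K_\infty+\gamma\kappa_T,\qquad\kappa_T=\lambda_T\psi_T-(1-\psi_T)\kappa,
\]
where $\lambda_T>0$ is determined by $\int\gamma^2\kappa_T=0$. Then $\lambda_T=O(T^{-2})$ and
\begin{equation}\label{kT}
|\kappa_T^{(j)}(t)|\le C_j(T+|t|)^{-2-j}.
\end{equation}
By parity $\int\gamma\gamma'\kappa_T=0$, so $\hat K_T(\pm\sigma)=\hat K_\infty(\pm\sigma)$.

Fix $\rho\in C_c^\infty(-1,1)$ such that $D*\rho$ satisfies \eqref{mom}, and let $K_0$ be its Peano kernel. Then $\Delta=K_T-K_0$ is smooth and supported in $[-T,T]$, and $\hat\Delta(\pm\sigma)=0$. We divide $\Delta$ by $D$ with a small remainder. The tempered distribution
\[
E_+=4\sum_{i,j\ge0}(-1)^j\delta'_{A+2i+2aj}
\]
and its reflection $E_-$ satisfy $D*E_\pm=\delta_0$. So $E=E_+-E_-$ satisfies $D*E=0$. Choose $\zeta\in C_c^\infty$, equal to $1$ near $[-\sigma,\sigma]$, whose support contains no zeros of $\hat D$ other than $\pm\sigma$. Then
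\[
\hat\Delta=\zeta\hat\Delta+(1-\zeta)\frac{\hat D\hat\rho}{(i\xi)^m}+(1-\zeta)\widehat{\gamma\kappa_T}.
\]
Each of the first two terms is $\hat D$ times a Schwartz function; for the first we use that the zeros $\pm\sigma$ are simple. The third term tends to $0$ in the Schwartz space as $T\to\infty$, because \eqref{kT} gives $|\xi|^j|\hat\kappa_T^{(i)}(\xi)|\le C_j/T$ for $j\ge i$ and $\xi\ne0$. Therefore $E*\Delta\to0$ locally uniformly, with all derivatives.

Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,-1]$ and $\theta=1$ on $[1,\infty)$. The function
\[
\eta=(1-\theta)(E_+*\Delta)+\theta\,(E_-*\Delta)
\]
is smooth and vanishes outside $I=(-T+A,T-A)$. The remainder
\[
R=\Delta-D*\eta=D*\big(\theta\,(E*\Delta)\big)
\]
is supported in $[-A-1,A+1]$ and tends to $0$ in $C^1$. Both $K_\infty$ and $K_0$ satisfy \eqref{per0}, and the corresponding alternating sum for $D*\eta$ is zero. Hence
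\[
\sum_j(-1)^jR(t_j)=\sum_j(-1)^j(\gamma\kappa_T)(t_j)=0 .
\]
By Proposition \ref{p2} there is $\eta_1\in C_c^\infty(-2,2)$ such that $R_1=R-D*\eta_1$ vanishes on $Z$. We can choose $\eta_1$ linearly in the finitely many values $R(t_j)$, and then $R_1\to0$ in $C^1$. So $|R_1|\le o(1)|\gamma|$, and $R_1$ is supported in the fixed interval $[-A-2,A+2]$, where $K_T/\gamma\ge\kappa\ge c$. For large $T$, the function
\[
K=K_T-R_1=K_0+D*(\eta+\eta_1)
\]
is therefore a model on $I$, with $g=\mathcal I\rho-(\eta+\eta_1)^{(m-1)}$.
\end{proof}

\begin{theorem}\label{t3}
Let $2|\ln q|\ne\beta$. Then $\varepsilon_{m,r}\le e^{-cr^2}$ for all large $r$. If $q=1$ or $q=e^{\pm\beta}$, then
\[
\lim_{r\to\infty}r^{-2}\ln\varepsilon_{m,r}=-\frac{\beta h}8 .
\]
\end{theorem}
\begin{proof}
Let $K=\mathcal I^m(\delta_0-D*g')$ be a model on $I=(b_-,b_+)$ from Proposition \ref{p3}. We prove that
\begin{equation}\label{goal}
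\limsup_{r\to\infty}r^{-2}\ln\varepsilon_{m,r}\le-\frac{\beta h}2\min\{\mu(b_-),1-\mu(b_+)\}^2 .
\end{equation}
This gives the first assertion. The second follows from Theorem \ref{t2} when $I$ shrinks to the point $\frac12$.

We approximate $g$ from $\mathcal R_r$, and add at each end of $I$ a bump whose tail makes the Peano kernel change sign at many further points of $Z$. We describe the right end. All choices and estimates at the left end are the mirror images.

\emph{Step 1. Choices independent of $r$.} Fix $t_*\in Z\cap I^*$ and define
\[
\Lambda u=\left(\Big(\int t^ju\Big)_{0\le j\le m-2},\ \big((D_m*u)(t)\big)_{t\in Z\cap I^*,\ t\ne t_*}\right).
\]
This linear map is bounded in the norm $\Vert u\Vert_*=\int|u|(1+|t|)^mdt$. It maps $C_c^\infty(I)$ onto its finite-dimensional target space. Indeed, the moments can be prescribed, and adding $\eta^{(m-1)}$ leaves them unchanged while it changes the other coordinates arbitrarily, by Proposition \ref{p2}. Choose a subspace $\mathcal U\subset C_c^\infty(I)$ on which $\Lambda$ is bijective.

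Take $0<\alpha<\min\{\frac14,\frac12|I|\}$ so small that all $u\in\mathcal U$ vanish on $[b_+-\alpha,\infty)$, and $[b_++A-\alpha,b_++A+3\alpha]$ does not meet $Z\cup\{0\}$. Put $b_1=b_++\alpha$, and fix $b\in(b_+,b_1)$ such that the points $b\pm1\pm a$ are not in $Z$. Constants may now depend on these choices.

\emph{Step 2. The bumps.} Put
\[
j_+=\lfloor r\mu(b)\rfloor,\qquad N=\lfloor r(1-\mu(b_1))\rfloor,\qquad\omega_+=p_{j_+}/\Vert p_{j_+}\Vert_1 .
\]
By \eqref{pj}, $\ln\omega_+$ is concave, its derivative at $b$ is bounded, and its second derivative lies between $-Cr$ and $-cr$ on $[b-1,b+1]$. Hence
\begin{equation}\label{om}
\omega_+(b)\ge c,\qquad\omega_+(t)\le C\sqrt r\exp\left(-cr\min\{|t-b|,|t-b|^2\}\right).
\end{equation}
Let $T_1<T_2<\dots$ be the points of $Z$ to the right of $I^*$. For parameters $x_i\in[-\alpha,\alpha]$, put $\tau_i=T_i-A+x_i$ and
\begin{gather*}
\Omega_+(t)=\omega_+(t)\prod_{i=1}^N\left(1-e^{\beta(t-\tau_i)}\right)=V(t)S(t),\\
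V(t)=\omega_+(t)\prod_{i=1}^N\left(1+e^{\beta(t-\tau_i)}\right),\qquad S(t)=\prod_{i=1}^N\tanh\frac{\beta(\tau_i-t)}2 .
\end{gather*}
Since $0<j_+$ and $j_++N<r$, the function $\Omega_+$ belongs to $\mathcal R_r$ and vanishes at $\pm\infty$. We have $\tau_1>b_1+\alpha$ and $\tau_{i+1}-\tau_i\ge\frac12$. Therefore
\begin{equation}\label{S}
|S|+|S'|+|S''|\le C,\qquad|S(t)|\ge c\min\{1,\min_i|t-\tau_i|\},
\end{equation}
and $S\ge c$ on $(-\infty,b_1+\alpha/2]$. Moreover,
\[
-\beta^{-1}(\ln V)'=\mu_r-j_+-\sum_iL(t-\tau_i),\qquad \sum_iL(t-\tau_i)\le\min\{N,C(1+|t|)\}.
\]
Treating $b_1\le t\le\sqrt r$ and $t\ge\sqrt r$ separately, we see that the first expression is at least $r(\mu(b_1)-\mu(b))-o(r)$. Thus, for large $r$,
\begin{equation}\label{V}
cr\le-(\ln V)'\le Cr,\qquad|(\ln V)''|\le Cr\qquad\text{on }[b_1,\infty).
\end{equation}
Also $V\ge\omega_+$ everywhere, and $V\le C\omega_+$ on $(-\infty,b_1]$. So $\Vert\Omega_+\Vert_*\le C$, and outside any fixed neighbourhood of $b$ we have $\Omega_+\to0$ uniformly and in $\Vert\cdot\Vert_*$.

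At the left end we obtain in the same way $\omega_-$ and
\[
\Omega_-(t)=\omega_-(t)\prod_{i=1}^{N'}\left(1-e^{\beta(\tau_i'-t)}\right)\in\mathcal R_r,\qquad N'=\lfloor r\mu(b_--\alpha)\rfloor .
\]
Let $x\in[-\alpha,\alpha]^{N+N'}$ collect the parameters of both bumps. All estimates below are uniform in $x$.

\emph{Step 3. Admissible weights.} For $u=g$ or $u\in\mathcal U$, let
\[
\mathcal L_ru=\sum_{j=0}^ru\big(\mu^{-1}(j/r)\big)p_j\in\mathcal R_r .
\]
The function $u\circ\mu^{-1}$ is continuous on $[0,1]$, so Chebyshev's inequality and \eqref{pj} give $\mathcal L_ru\to u$ uniformly on $\R$. To the right of $I$ we have $|\mathcal L_ru-u|\le C\Vert u\Vert_\infty\Theta$ and $|\Omega_-|\le\Theta$, where
\[
\Theta=\omega_-+\sum_{j\le r\mu(b_+)}p_j .
\]
By (H) and the mirror image of \eqref{om}, $\Theta(b)\le e^{-cr}$. The quotient $\Theta/\omega_+$ is a nonnegative combination of the functions $e^{-i\beta t}$, $i=1,\dots,r$. Hence there is a fixed $\alpha'\in(0,b-b_+)$ such that
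\begin{equation}\label{Th}
\Theta\le e^{-cr}\omega_+\qquad\text{on }[b-\alpha',\infty).
\end{equation}
In particular $\Vert\mathcal L_ru-u\Vert_*\to0$, and so $\Lambda\mathcal L_r\to\Lambda$ on $\mathcal U$.

Let $\epsilon\in(0,1)$ be a number independent of $r$, to be fixed in Step 5. The constants $c,C$ do not depend on it. Put $\epsilon_+=(-1)^{m-1}\chi(b_++A)\epsilon$ and $\epsilon_-=\chi(b_--A)\epsilon$. For large $r$ there is a unique $u_x\in\mathcal U$ such that
\[
g_x=\mathcal L_r(g+u_x)-\epsilon_+\Omega_+-\epsilon_-\Omega_-\qquad\text{satisfies}\qquad\Lambda(g_x-g)=0 .
\]
It is continuous in $x$, and $\Vert u_x\Vert_\infty\le C\epsilon+o(1)$. Since $g_x\in\mathcal R_r$ and $g_x(-\infty)=0$, we have $g_x=g_w$ for some $w\in\R^r$. The function $g_x-g$ decays exponentially and its moments of order at most $m-2$ vanish, so $w$ is admissible. Its Peano kernel is
\[
K_x=K-D_m*(g_x-g).
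\]
Integrating from $+\infty$, we also have
\begin{equation}\label{right}
K_x(t)=(-1)^{m-1}\int(1-g_x)(t+v)D_m(v)\,dv\qquad(t>0),
\end{equation}
and the same formula holds for $K$ and $g$.

\emph{Step 4. The tails.} Let $Y(t)=\int V(t+v)D_m(v)\,dv$. Let $U_t=t+v$, where $v$ is a random variable with density $V(t+v)D_m(v)/Y(t)$. By \eqref{Th}, on $[b-\alpha',\infty)$ we can write $1-g_x=\epsilon_+VS+R$ with $|R|\le Ce^{-cr}V$. Hence, for $t\ge b-\alpha'+A$,
\begin{equation}\label{ratio}
\frac{\chi(b_++A)K_x(t)}{\epsilon Y(t)}=\mathbb E\,S(U_t)+\frac{1}{\epsilon_+Y(t)}\int R(t+v)D_m(v)\,dv,
\end{equation}
and the last term tends to $0$ uniformly.

First let $t\le b_1+A$. By \eqref{Dm} and \eqref{V}, $Y(t)\ge cr^{-m}V(b_1)$, so the probability that $U_t>b_1+\alpha/2$ is at most $Cr^me^{-cr}$. Thus \eqref{ratio} is positive, that is, $K_x\chi>0$ on $[b-\alpha'+A,b_1+A]$.

Now let $t\ge b_1+A$. By \eqref{Dm} and \eqref{V},
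\begin{equation}\label{Y}
Y(t)\asymp r^{-m}V(t-A),\qquad|Y'|\le CrY,\qquad\mathbb E\,(U_t-t+A)^2\le Cr^{-2}.
\end{equation}
The derivative of the integral in \eqref{ratio} is $-\int R(t+v)\,dD_m(v)$, which is $O(e^{-cr}V(t-A))$. So the last term in \eqref{ratio} tends to $0$ in $C^1$. Furthermore,
\[
\frac d{dt}\mathbb E\,S(U_t)=\mathbb E\,S'(U_t)+\operatorname{Cov}\big(S(U_t),(\ln V)'(U_t)\big),
\]
and the covariance is $O(1/r)$ by \eqref{S}, \eqref{V} and \eqref{Y}. Therefore \eqref{ratio} equals $S(t-A)+o(1)$ in $C^1[b_1+A,\infty)$. By \eqref{S}, the function $K_x$ has exactly $N$ zeros on this half-line. They are simple, depend continuously on $x$, and have the form
\[
\xi_i(x)=T_i+x_i+o(1),\qquad1\le i\le N,
\]
uniformly in $i$. The map with coordinates $T_i+x_i-\xi_i(x)$, together with their mirror images, sends the cube $[-\alpha,\alpha]^{N+N'}$ into itself. By Brouwer's theorem it has a fixed point $x$, which we use from now on. Then $\xi_i=T_i$ for all $i$, and so
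\[
K_x\chi\ge0\qquad\text{on }[b-\alpha'+A,T_N].
\]

To estimate $K_x$ beyond $T_N$, we integrate $(\ln V)'$ over $[b_1,T_N-A]$. This interval has length $Nh+O(1)$. The integral of $r-\mu_r$ over it is $O(r)$, and that of $L(t-\tau_i)$ is $(N-i)h+O(1)$. Since $V(b_1)\le C$ and $r-j_+\ge N$,
\[
\ln V(T_N-A)\le-\beta h(r-j_+)N+\tfrac12\beta hN^2+Cr\le-\tfrac12\beta hN^2+Cr .
\]
Put $\Sigma=\exp(-\frac12\beta h\min\{N,N'\}^2+Cr)$. By \eqref{V}, \eqref{ratio} and \eqref{Y},
\begin{equation}\label{tail}
\int_{T_N}^\infty|K_x|+\sum_{i\ge1}|K_x(T_i)|\le\Sigma .
\end{equation}

\emph{Step 5. The remaining interval.} Let $b_++A-\alpha\le t\le b-\alpha'+A$. Formula \eqref{right} then uses only values on $[b_+-\alpha,\infty)$. There $u_x=0$, so $g-g_x=\epsilon_+\Omega_++o(1)$ in $\Vert\cdot\Vert_*$. Near $b$ we have $\Omega_+\ge c\omega_+$, and $\alpha'\le b-t+A\le2\alpha$. By \eqref{Dm} and \eqref{om},
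\[
K_x(t)\chi(t)\ge K(t)\chi(t)+c\epsilon-o(1)>0 .
\]

Finally, consider $I_1=[b_--A+\alpha,b_++A-\alpha]$. Since $\Vert g_x-g\Vert_*\le C\epsilon+o(1)$, the smooth function $K_x-K$ is bounded by $C\epsilon+o(1)$ on $I_1$. The same bound holds for its derivative on a fixed neighbourhood of $Z\cap I_1$. For $m\ge2$ this follows from the same norm estimate. For $m=1$ the derivative is a combination of the values $(g_x-g)(t\pm1\pm a)$, and these points stay away from the centres of the bumps by the choice of $b$.

The function $K_x-K$ vanishes on $Z\cap I^*$ except possibly at $t_*$. By \eqref{per0}, its alternating sum over $Z$ is zero. So \eqref{tail} and its mirror image give $|(K_x-K)(t_*)|\le2\Sigma$. It follows that
\[
|K_x-K|\le2\Sigma+(C\epsilon+o(1))|\gamma|\qquad\text{on }I_1 .
\]
Since $K\chi\ge c|\gamma|$ on $I_1$, a small fixed $\epsilon$ gives $K_x\chi\ge-2\Sigma$ there. Altogether $\int(K_x\chi)_-\le C\Sigma$. Letting $r\to\infty$ and then $\alpha\to0$, we obtain \eqref{goal}.
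\end{proof}

We turn to the resonant case, where $h=1$, $\sigma=\pi$, and every $K_w$ obeys the additional identity \eqref{per1}. We begin with the construction.

\begin{proposition}\label{p4}
Let $a=\frac12$. For all large $r$ and every even integer $J\ge2$,
\[
\varepsilon_{m,r}\le\Xi(J-1)+CJe^{\beta J/2}r^{-1},
\]
where $C$ does not depend on $J$.
\end{proposition}
\begin{proof}
\emph{Step 1. A target kernel.} The function $K_*=\mathcal B\mathbf 1_{[-1,1)}$ has the sign $\chi$ and satisfies \eqref{per0}. Hence $\sum_j|K_*(t+j)|=\frac12|\varphi_{m-1}(t)|$. Put
\[
X(t)=\sum_j(-1)^j(t+j)K_*(t+j),\qquad\lambda=\frac{m\varphi_m-2X}{J\varphi_{m-1}} .
\]
Then $2|X|\le|\varphi_{m-1}|$, and $\lambda$ has period $1$. Define
\[
K_J(t)=\frac{1+\lambda(t)}2K_*(t-J)+\frac{1-\lambda(t)}2K_*(t+J).
\]
The product $J\lambda K_*$ is bounded, piecewise rational and independent of $J$, so $\Var K_J\le C$. Direct substitution shows that $K_J$ satisfies \eqref{per1} and
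\begin{equation}\label{per2}
\sum_jK_J(t+2j)=\mathcal B(t)
\end{equation}
almost everywhere. Moreover,
\[
\Vert K_J\Vert_1\le\frac12\int_0^1\max\{1,|\lambda|\}|\varphi_{m-1}|\le F_m+\Xi(J-1).
\]

\emph{Step 2. Division by $D'$.} By Remark \ref{r1} there is an admissible $w^0$ with $\sum|w_s^0|\le C$ and $\int K_{w^0}=\int K_*$; the last condition prescribes the $m$th moment of $\Phi_{w^0}$. Since $\hat D(l\pi)=0$ for all integers $l\ne0$, the kernel $K_{w^0}$ satisfies \eqref{per2}, as well as \eqref{per1}. Hence, for $\Delta=K_J-K_{w^0}$ and almost every $t$, the sequence $\Delta(t+j)$ is orthogonal to $1$, $(-1)^j$ and $j(-1)^j$. With $c_j=1+(-1)^j(2j+3)$ we may therefore define
\[
\eta(t)=\sum_{j\ge0}c_j\Delta\left(t-\tfrac32-j\right)=-\sum_{j<0}c_j\Delta\left(t-\tfrac32-j\right).
\]
We have $4D'=\delta_{-3/2}+\delta_{-1/2}-\delta_{1/2}-\delta_{3/2}$ and $\sum_{j\ge0}c_jz^j=4/(1+z-z^2-z^3)$. Thus $D'*\eta=\Delta$.

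Use the first series for $t\le0$ and the second for $t\ge0$. The supremum and the variation of $\eta$ on $[t,t+1]$ are then at most $CJ$ for $|t|\le J+4$, and at most $Ce^{-\beta|t|}$ otherwise. So $\eta(t)\cosh(\beta t/2)$ tends to $0$ at $\pm\infty$, and its variation is at most $\Gamma:=CJe^{\beta J/2}$.

\emph{Step 3. Polynomial approximation.} Put $y=\tanh(\beta t/2)=\cos\theta$ with $0<\theta<\pi$. Then $\sin\theta=1/\cosh(\beta t/2)$ and $|dt|=2\,d\theta/(\beta\sin\theta)$. Apply (J) to the odd extension of $\eta/\sin\theta$. We obtain
\[
\eta_d=\sin\theta\sum_{j=1}^d\alpha_j\sin j\theta,\qquad|\alpha_j|\le C\Gamma,\qquad\int|\eta-\eta_d|\,dt\le C\Gamma/d .
\]
The function $\eta_d$ is a polynomial in $y$ of degree at most $d+1$, and it vanishes at $y=\pm1$. Since $\frac d{dt}=\frac\beta2(1-y^2)\frac d{dy}$, its $m$th derivative in $t$ is a polynomial $P(y)$ of degree at most $d+m+1$. On the complex disc $|y|\le2$ we have $|P|\le C^d\Gamma$.

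\emph{Step 4. Passage to the nodes $s/r$.} Let $M=\lfloor\kappa r\rfloor$ with a small fixed $\kappa>0$, and take $d=\lfloor M/2\rfloor-m-1$. Put $y_s=\tanh(\beta s/(2r))$ and $Q_0(y)=\prod_{s\le M}(1-y_sy)$. Because
\[
2L(t-s/r)-1=\frac{y-y_s}{1-y_sy},
\]
every quotient of a polynomial of degree at most $M$ by $Q_0$ belongs to $\mathcal R_r$. Let $Q_1$ be the Taylor section of $Q_0$ of degree $\lfloor M/2\rfloor$. For $|y|\le2$ and $s\le M$ we have $|y_sy|\le\beta\kappa\le\frac12$. Hence $|Q_0|\ge2^{-M}$ and $|Q_0-Q_1|\le2^M(\beta\kappa)^{M/2}$. For small $\kappa$ it follows that
\[
|PQ_1/Q_0-P|\le\Gamma e^{-M}\qquad(|y|\le2).
\]
Write $PQ_1/Q_0=g_v+\text{const}$ with $v\in\R^r$. By Cauchy's estimate,
\[
\left|\Phi_v(t)-(D'*\eta_d)^{(m)}(t)\right|\le C\Gamma e^{-M}e^{-\beta|t|}.
\]
In particular, the moments of $\Phi_v$ of order less than $m$ are $O(\Gamma e^{-M})$. By Remark \ref{r1} we can make them zero and keep the last estimate. Integrating it $m$ times from the nearer of $\pm\infty$ gives $\Vert\mathcal I^m\Phi_v-D'*\eta_d\Vert_1\le C\Gamma e^{-M}$. Now $w=w^0-v$ is admissible, and
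\[
\Vert K_w-K_J\Vert_1=\Vert\mathcal I^m\Phi_v-D'*\eta\Vert_1\le C\Gamma/r .
\]
Together with Step 1, this proves the proposition.
\end{proof}

\begin{theorem}\label{t4}
If $2|\ln q|=\beta$, then $c/r\le\varepsilon_{1,r}\le C/r$ for all large $r$.
\end{theorem}
\begin{proof}
The upper bound is Proposition \ref{p4} with $J=2$, by \eqref{Xi}.

For the lower bound, let $w$ be admissible and write $K=K_w$. We may assume $\int(K\chi)_-\le1/r$. Put $f=\mathcal I\Phi_w=\mathbf 1_{(0,\infty)}-K$ and $M=\Vert f\Vert_\infty$. With $y=\cos\theta$ as above, $\Phi_w$ is a rational function of $y$ of degree at most $4r$. It vanishes at $y=\pm1$, and its poles have the form $\coth(\beta u/2)$ with $|u|\le A+1$. So $f_\theta=-2\Phi_w/(\beta\sin\theta)$ is a rational function of $e^{i\theta}$ with $O(r)$ poles, all outside a fixed annulus around the unit circle. In particular, $f$ is a smooth even periodic function of $\theta$. Landau's inequality and (B) give
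\[
\Vert f_\theta\Vert_\infty^2\le4M\Vert f_{\theta\theta}\Vert_\infty\le CMr\Vert f_\theta\Vert_\infty,\qquad\text{hence}\qquad|f'(t)|\le CMre^{-\beta|t|/2}.
\]

If $M\ge4$, then $|K|\ge M/4$ on an interval $I$ of length $c/r\leq1$. By \eqref{per0},
\[
\frac M4|I|\le\sum_j\int_{I+j}|K|\le\frac{|I|}2+2\int(K\chi)_-\le\frac Cr .
\]
Thus $M\le C$, and $|K(t)|+|K'(t)|\le Cre^{-\beta|t|/2}$ for $t\ne0$.

Letting $t\to0$ in \eqref{per1} gives $\sum_{j\ne0}|j||K(j)|\ge\frac14$. So $|K(j)|\ge ce^{-\beta|j|/4}$ for some $j\ne0$, and the bound for $K$ forces $e^{\beta|j|/4}\le Cr$. By the bound for $K'$, the function $K$ keeps its sign and at least half of its size within distance $c_1e^{\beta|j|/4}/r\le\frac12$ of $j$, for a small constant $c_1>0$. But $\chi$ changes sign at $j$. Hence $\int(K\chi)_-\ge c/r$.
\end{proof}

The lower bound for $m\ge2$ is stated for the convolution powers $\Psi^{*k}$, so that it can be used again in Section 4.

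\begin{proposition}\label{p5}
Let $m\ge2$, let $k\in\mathbb N$ be fixed, and suppose that $k\ge2$ or $a=\frac12$. If $\Phi(t)=\sum_{s=0}^{kr}v_s\Psi^{*k}(t-s/r)$, with real $v_s$, satisfies \eqref{mom}, then its Peano kernel satisfies
\[
\Vert K\Vert_1\ge F_m+(1-o(1))\frac{m^2\beta^2F_m^2}{8k^2F_{m-2}\ln^2r}\qquad(r\to\infty),
\]
uniformly in $v$.
\end{proposition}
\begin{proof}
Constants may depend on $k$. The odd multiples of $\sigma$ are multiple zeros of $\hat\Phi$, so both \eqref{per0} and \eqref{per1} hold. We may assume $\Vert K\Vert_1\le F_m+1$, and then $|\hat\Phi(\xi)|\le C(1+|\xi|)^m$.

Put $W(z)=\sum v_sz^s$, so that $\hat\Phi(\xi)=\hat\Psi(\xi)^kW(e^{-i\xi/r})$. For $|\xi|\le\sigma/2$ we get $|W(e^{-i\xi/r})|\le C$. Lagrange interpolation at $kr+1$ equally spaced points of this arc, whose spacing is at least $c/r^2$, gives $\sum|v_s|\le e^{Cr\ln r}$. The function
\[
Y(\xi)=\hat D(\xi)^kW(e^{-i\xi/r})=\hat\Phi(\xi)/\hat\ell(\xi)^k
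\]
is entire of exponential type at most $k(A+1)$ and bounded on $\R$. Its two expressions show that for real $u$
\[
\ln|Y(u)|\le\frac{k\pi}\beta\min\{|u|,R\}+m\ln(1+|u|)+C,\qquad R=Cr\ln r .
\]
We apply (P) at height $\pm\beta/2$, using $\min\{|u|,R\}\le|\xi|+\min\{|u-\xi|,R\}$. Since
\[
\frac\beta{2\pi}\int\frac{\min\{|u|,R\}}{u^2+\beta^2/4}\,du=\frac\beta\pi\ln R+O(1),
\]
we obtain $|Y(\xi\pm i\beta/2)|\le CR^k(1+|\xi|)^me^{k\pi|\xi|/\beta}$. Also $|\hat\ell(\xi\pm i\beta/2)|\le C(1+|\xi|)e^{-\pi|\xi|/\beta}$. Therefore
\[
|\hat K(\xi\pm i\beta/2)|\le CR^k(1+|\xi|)^k .
\]

Let $\psi\in C_c^\infty(-1,1)$ be a probability density, let $\alpha=(\ln r)^{-3}$, and put $\tilde K=K*\alpha^{-1}\psi(\cdot/\alpha)$. Fourier inversion for $e^{\pm\beta t/2}\tilde K$ gives
\[
|\tilde K(t)|\le CR^k\alpha^{-k-1}e^{-\beta|t|/2}.
\]
Since $\varphi_{m-1}$ and $\varphi_m$ are Lipschitz functions, $\tilde K$ satisfies \eqref{per0} and \eqref{per1} up to errors $O(\alpha)$. Fix $\epsilon>0$ and put $J=2k(1+\epsilon)\beta^{-1}\ln r$. The terms with $|t+jh|>J$ contribute at most $r^{-k\epsilon+o(1)}=O(\alpha)$ to \eqref{per1} for $\tilde K$. Hence
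\[
\sum_j|\tilde K(t+jh)|\ge\frac12\max\left\{|\varphi_{m-1}(t)|,\frac mJ|\varphi_m(t)|\right\}-O(\alpha).
\]
Integration over $(0,h)$ yields $\Vert K\Vert_1\ge\Vert\tilde K\Vert_1\ge F_m+\Xi(J)-O(\alpha)$. It remains to use \eqref{Xi} and let $\epsilon\to0$.
\end{proof}

\begin{theorem}\label{t5}
If $2|\ln q|=\beta$ and $m\ge2$, then
\[
\lim_{r\to\infty}\varepsilon_{m,r}\ln^2r=\frac{m^2\beta^2F_m^2}{8F_{m-2}}=\frac{m^2\beta^2\mathcal K_m^2}{8\pi^{m+2}\mathcal K_{m-2}} .
\]
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{p5} with $k=1$. For the upper bound, fix $0<\epsilon<1$ and apply Proposition \ref{p4} with an even integer $J=2(1-\epsilon)\beta^{-1}\ln r+O(1)$. The second term there is $O(r^{-\epsilon}\ln r)$. Now use \eqref{Xi} and let $\epsilon\to0$.
\end{proof}

\begin{remark}
By Theorems \ref{t3}, \ref{t4} and \ref{t5}, the constant in Theorem \ref{t1} is best possible for all $q$ and $\beta$. For example, on $W^2$ the best constant with $r$ weights is
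\[
\frac18+e^{-(1+o(1))\beta r^2/8}\quad\text{for }q=1,\qquad\frac18+\frac{(1+o(1))\beta^2}{128\ln^2r}\quad\text{for }q=e^{\pm\beta/2}.
\]
The $B$-generalized logistic kernel of \cite{AY1} is $\Psi$ with $\beta\ln B$ in place of $\beta$, so all our results hold for it after this substitution.
\end{remark}

\section{Iterated Version of $\Bq_{n,w}$}
In \cite{AY2} the error of a $k$-fold iterate is bounded by $k$ times the error of one step. We give a lower bound which allows different real weights in each step. Let
\[
E^{(k)}_{m,r}=\inf_{w^1,\dots,w^k\in\R^r}\ \sup_{f\in W^m}n^m\left\Vert\Bq_{n,w^k}\big(\cdots\Bq_{n,w^1}(f)\big)-f\right\Vert_\infty .
\]
This number does not depend on $n$, and it is at least $F_m$ by Theorem \ref{t1}. Composition turns simple zeros of the Fourier transform into multiple ones, so the resonant obstruction now appears for every deformation.

\begin{theorem}\label{t6}
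For all $q,\beta>0$, $m\ge2$ and fixed $k\ge2$,
\[
\liminf_{r\to\infty}\left(E^{(k)}_{m,r}-F_m\right)\ln^2r\ge\frac{m^2\beta^2F_m^2}{8k^2F_{m-2}} .
\]
\end{theorem}
\begin{proof}
The kernel of the composition is $\Phi_{w^1}*\dots*\Phi_{w^k}$, which has the form considered in Proposition \ref{p5}. If it violates \eqref{mom}, the supremum is infinite. Otherwise Propositions \ref{p1} and \ref{p5} apply.
\end{proof}

\begin{remark}
Let $2|\ln q|\ne\beta$, $m\ge2$ and $k\ge2$. By Theorems \ref{t3} and \ref{t6}, for all large $r$ the best $k$-fold composition has a strictly larger worst-case error than the best single operator, although it has $k$ times as many free weights.
\end{remark}

\end{document}
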